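# Deterministic Ridge Leverage Score Sampling in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic ridge leverage score (DRLS) sampling keeps the $m$ columns of a matrix with the largest rank-$k$ ridge leverage scores. The scores depend on the whole matrix, so a column that looks negligible can be selected once more features arrive. We determine how many columns must be held to reproduce the selection exactly in a single pass. If the scores beyond the $m$th decay as a power law with exponent $a$, and $m\ge2k$, the answer has order $mk$ for $a>1$, $mk\log k$ for $a=1$, and $mk^{1/a}$ for $a<1$. It does not depend on the size or conditioning of the matrix, or on how small the selected scores are. With no decay assumption, $(1+o(1))k(m+\tilde\epsilon/\theta)$ columns suffice, where $\theta$ is the smallest selected score and $\tilde\epsilon$ is the total omitted score. The leading constant is optimal. One deterministic rule attains all of these bounds. The orders of growth cannot be improved by randomization or, up to the word size, by storing something other than columns.

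## 1 Introduction

Ridge leverage scores measure how much each feature (column) of a matrix $A\in\mathbb R^{n\times d}$ contributes to its leading structure. They were introduced by Alaoui and Mahoney (2015). In the rank-$k$ form of Cohen et al. (2017), the score of column $a_i$ is

$$\tau_i=a_i^TKa_i,\qquad K=(AA^T+\lambda I)^{-1},\qquad \lambda=\tfrac1k\|A-A_k\|_F^2, \tag{1}$$

where $A_k$ is a best rank-$k$ approximation of $A$. The sum $\bar t$ of the scores is at most $2k$.

Building on the rule of Papailiopoulos et al. (2014) for subspace leverage scores, McCurdy (2018) takes columns in decreasing order of $\tau_i$. This DRLS algorithm stops once it has at least $k$ columns and the omitted score $\tilde\epsilon$ is below a tolerance $\epsilon$. We write $\Theta$ for the selected set and $\theta$ for its smallest score. The output is an unweighted, reproducible list of features. It has spectral, column subset selection and projection-cost guarantees, and it is short when the scores follow a power law.

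DRLS sees all of $A$ before it discards anything. This restriction matters in practice: McCurdy's glioma analysis leaves out the methylation features for lack of memory. We ask which features can be thrown away *before the others have been seen*, without changing the selection.

The existing approach is a threshold rule. Scores only fall as columns are added (Cohen et al., 2017), so a column whose current score is below $\theta$ can be dropped, and at most $2k/\theta$ columns remain. Cormode et al. (2018) and Kannan et al. (2024) give one-pass algorithms for classical and $\ell_p$ leverage scores above a fixed threshold. However, $\theta$ can be arbitrarily small even when $\Theta$ has three elements. Sec. 4 shows that evicting the lowest-scoring column can then fail at every buffer size. The one-pass algorithms of Cohen et al. (2017) return random samples rather than the DRLS selection, and Sharan et al. (2018) approximate related scores in two passes.

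For item frequencies in a stream, Berinde et al. (2010) prove error bounds relative to the mass outside the top $m$ items. We obtain a bound of this type for ridge leverage scores. The added difficulty is that the quadratic form defining the scores is unknown until the stream ends. The closest matrix result that we know is the randomized robust coreset construction of In et al. (2025); see also Woodruff et al. (2026, Sec. 7.3). It sets aside $\tilde O(km/\delta)$ columns to preserve projection costs within $1\pm\delta$ when $m$ outliers are removed, and it is related to our Theorem 3(b). It does not address the recovery of the largest ridge leverage scores.

### 1.1 Contributions

We give a deterministic eviction rule (Algorithm 1) whose decisions remain valid whatever columns arrive later (Theorem 1). It reproduces DRLS exactly, and can certify that it has done so (Theorem 2). On every matrix, it nearly matches the DRLS error (Theorem 3). Under power-law decay, the buffer it requires changes behavior at the exponent $a=1$ (Theorem 4).

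We prove matching lower bounds (Theorem 5) and give a polynomial-time version with a constant-factor larger buffer (Theorem 6). With two passes, $m$ columns and the Gram matrix suffice, so the factors multiplying $m$ in Table 1 are the price of using one pass.

**Table 1.** Columns held to find the top $m$ columns in one pass.

| Assumption | Algorithm 1 | Lower bound |
|---|---|---|
| $m+\tilde\epsilon/\theta<h$ | $(k+2\sqrt k+2)h$ | $(k+1)(h-k-1)$ |
| Decay, $a>1$ | $O(mk)$ | $\Omega(mk)$ |
| Decay, $a=1$ | $O(mk\log 2k)$ | $\Omega(mk\log 2k)$ |
| Decay, $0<a<1$ | $O(mk^{1/a})$ | $\Omega(mk^{1/a})$ |

### 1.2 Notation

Throughout, $1\le k<\operatorname{rank}A$. For a non-negative vector $q$, the sorted entries are $q_{(1)}\ge q_{(2)}\ge\cdots$, and $\operatorname{tail}_m(q)=\sum_{j>m}q_{(j)}$. Ties are broken by index. The eigenvalues of a positive semi-definite (PSD) matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros. The Loewner order is $\preceq$, and all projections are orthogonal. We set

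$$r=\lceil\sqrt k\,\rceil,\qquad \ell=k+r,\qquad T=\ell+\frac{\ell}{r}\le k+2\sqrt k+2,$$

and use the auxiliary ridge

$$G(M)=M+\mu(M)I,\qquad \mu(M)=\frac r\ell\sum_{j>\ell}\sigma_j(M). \tag{2}$$

## 2 One-Pass DRLS Column Sampling

### 2.1 The Algorithm

When the buffer overflows, the algorithm shrinks columns until none has a large auxiliary score. It then evicts a column that did not have to be shrunk.

**Algorithm 1.** Choose a buffer size $s$, and put $N=s+1$ and $L=N/T$.

1. Start with an empty buffer $U$ and a zero Gram matrix.
2. When $a_i$ arrives, put it in $U$ and add $a_ia_i^T$ to the Gram matrix.
3. If $|U|=N$, find weights $w\in[0,1]^U$ with $\max_jw_j=1$ such that
$$w_ja_ja_j^T\preceq \frac1L\,G(M_w)\quad\text{for all }j\in U,\qquad M_w=\sum_{j\in U}w_ja_ja_j^T. \tag{3}$$
Evict one column of weight $1$, and forget the weights.
4. At the end, compute $K$ and $\bar t$ from the Gram matrix. Take buffered columns in decreasing order of score until at least $k$ are taken and their scores sum to more than $\bar t-\epsilon$, or until none remain. Return them, unweighted, as $C$.

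The tolerance and the $n\times n$ Gram matrix are used only in Step 4.

**Lemma 1.** *Clipping Weights: The weights in Step 3 always exist.*

Lemma 1 adapts the leverage-reducing reweighting of Cohen et al. (2015, 2017), which is also related to the scatter estimator of Tyler (1987). Since $\mu$ is concave, Step 3 asks for a nonzero point of a convex cone. Theorem 6 replaces this step with a combinatorial one.

## 3 Approximation Guarantees

### 3.1 Bounds for One-Pass DRLS

Call a PSD matrix $Q$ *admissible* if $Q\succeq\frac r\ell\|Q\|_2(I-P)$ for some projection $P$ of rank less than $\ell$.

**Lemma 2.** *Admissible Kernels: The matrix $(AA^T+\lambda'I)^{-1}$ is admissible for every $\lambda'\ge\lambda$. So is $I-X$ for every projection $X$ of rank at most $k$. For every admissible $Q$ and every PSD $M$,*
$$\|Q^{1/2}G(M)Q^{1/2}\|_2\le\operatorname{tr}(QM). \tag{4}$$

For $Q=I-X$, this is a form of the known fact that ridge leverage scores bound a column's share of any projection cost (see Braverman et al., 2020). Here we also need it for the kernel of a matrix that has not yet been seen.

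**Theorem 1.** *Eviction Bound: Let $Q$ be admissible and put $q_j=a_j^TQa_j$ for $j=1,\dots,d$. If Algorithm 1 evicts column $i$, then for every $0<u\le q_i$,*
$$\sum_{j=1}^N\min\Big(1,\frac{q_{(j)}}u\Big)\ge \frac NT. \tag{5}$$

An evicted column can therefore finish with a high rank only if the sorted scores are flat around it. The bound refers to the full matrix, so errors do not accumulate over evictions. Batches of features may be reduced separately and merged in any order. One buffer also serves every rank $k'\le k$, because a smaller rank has a larger ridge.

**Theorem 2.** *Exact Recovery: If $\tau_{(m)}>0$ and*
$$N>T\Big(m+\frac{\operatorname{tail}_m(\tau)}{\tau_{(m)}}\Big),$$
*then no column with score at least $\tau_{(m)}$ is evicted. In particular, Algorithm 1 returns the DRLS selection whenever*
$$N>T\big(|\Theta|+\tilde\epsilon/\theta\big). \tag{6}$$
*The same conclusion holds if Eqn. 6 is satisfied by the size, omitted score and smallest score of the algorithm's own output.*

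The last statement is a certificate that can be checked in Step 4, with no second pass.

**Theorem 3.** *Near-Optimal Error for Every Matrix: Let $0<\delta<1$ and $N\ge Tm/\delta$.*

*(a) If DRLS with tolerance $(1-\delta)\epsilon$ selects at most $m$ columns, then Algorithm 1 with tolerance $\epsilon$ returns at most $m$ columns and omits score less than $\epsilon$. Consequently, if $\epsilon'=(1+1/k)\epsilon<1$, then for every projection $X$ of rank at most $k$,*
$$(1-\epsilon)AA^T-\epsilon\lambda I\preceq CC^T\preceq AA^T, \tag{7}$$
$$(1-\epsilon')\|A-XA\|_F^2\le\|C-XC\|_F^2\le\|A-XA\|_F^2, \tag{8}$$
$$\|A-CC^+A\|_F^2\le(1-\epsilon')^{-1}\|A-A_k\|_F^2. \tag{9}$$

*(b) If some set of $m$ unweighted columns satisfies Eqn. 8 for all $X$ with an error $\epsilon'$, then the final buffer satisfies it with error $\epsilon'/(1-\delta)$.*

Eqns. 7–9 are McCurdy's three matrix approximation guarantees, with different constants. Part (b) compares the buffer with the best unweighted sketch of $m$ columns, however it was chosen.

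We say that the scores have *$(m,a)$-decay* if $\tau_{(m)}>0$ and
$$\tau_{(j)}\le(m/j)^a\,\tau_{(m)}\qquad\text{for all }j>m. \tag{10}$$

The exact law $\tau_{(j)}=j^{-a}\tau_{(1)}$ assumed by McCurdy implies Eqn. 10 for every $m$. We use the weaker form because the exact law with $a>1$ forces $k\le\sum_jj^{-a}$. Indeed, each score is at most $1$, and $\bar t\ge k$ (Sec. 5.1).

**Theorem 4.** *Power-law Decay: If the scores have $(m,a)$-decay, then no column with score at least $\tau_{(m)}$ is evicted, provided that*
$$N\ge\begin{cases}\dfrac a{a-1}\,mT,&a>1,\\[2mm] 2mT\ln(eT),&a=1,\\[1mm] m\Big(\dfrac T{1-a}\Big)^{1/a},&0<a<1.\end{cases}$$
*Algorithm 1 then reproduces every DRLS selection of at most $m$ columns.*

For $a\le1$ the power law is not summable, and the quantity in Eqn. 6 can grow with $d$. Theorem 4 is free of $d$ because the sum in Eqn. 5 stops at $N$.

### 3.2 Lower Bounds

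A *buffer algorithm* holds at most $s$ columns between arrivals, and may output only columns that it holds. Its other memory and its running time are unrestricted. We say that a task *needs $B$ columns* if the following three statements hold.

- For $n\ge k+1$, every deterministic buffer algorithm has $s\ge B$.
- For $n\ge k+1$, every randomized buffer algorithm with success probability at least $2/3$ has $s\ge2B/3$.
- For $n\ge2k+2$, every one-pass algorithm of any kind with success probability at least $2/3$ uses at least $nB/12$ bits.

An output is a list of columns with their indices. It *finds the top $m$* if it contains the $m$ highest-scoring columns. Reproducing DRLS requires this when the tolerance is named at the end of the pass, as Algorithm 1 allows.

**Theorem 5.** *Optimality:*

*(a) For integers $k<m<h$, finding the top $m$ in all matrices with $m+\operatorname{tail}_m(\tau)/\tau_{(m)}<h$ needs $(k+1)(h-k-1)$ columns.*

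*(b) For $m>k$ and any finite $\gamma\ge1$, returning a list that omits score at most $\gamma\operatorname{tail}_m(\tau)$ needs $(k+1)(m-k)$ columns.*

*(c) For each $a>0$ there is $c_a>0$ such that, for $m\ge2k$, finding the top $m$ in all matrices with $(m,a)$-decay needs $c_a\,m\,\phi_a(k)$ columns, where*
$$\phi_a(k)=k\ \ (a>1),\qquad \phi_1(k)=k\ln(2k),\qquad \phi_a(k)=k^{1/a}\ \ (a<1).$$

Part (c) matches Theorem 4 at every exponent. Part (a) shows that the leading constant in Theorem 2 is optimal for deterministic buffer algorithms when $1\ll k\ll h$.

When $1\ll k\ll m$, part (b) and Theorem 3 give a sharp threshold for such algorithms. A buffer of $cmk$ columns achieves the error ratio $c/(c-1)+o(1)$ if $c>1$, and no finite ratio if $c<1$. We do not know whether the dependence on $\delta$ in Theorem 3 is optimal as $\delta\to0$.

### 3.3 Running Time

**Theorem 6.** *Polynomial-Time Eviction: Step 3 can be replaced by a deterministic procedure using $\operatorname{poly}(n,N)$ arithmetic operations, so that Theorems 1–4 hold with $3\lceil T\rceil$ in place of $T$.*

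## 4 Illustration

Two examples show why both the clipping and the ridge are needed.

### 4.1 Evicting the lowest score

Let $k=1$ and $n=2$, and take any buffer size $s\ge3$. Send $e_2$, then $s^{-1/2}e_2$, then $s-1$ copies of $e_1$. The buffer overflows. The second column has score $1/(2s+2)$, each copy of $e_1$ has score $1/(s+1/s)$, and the lowest-score rule evicts the second column.

Now send $\Lambda e_1$ with $\Lambda$ large. The scores of the copies tend to zero, and those of the first two columns do not change. DRLS with $\epsilon=1/(4s+4)$ selects three columns, including the evicted one. For any fixed $a$, the scores have $(3,a)$-decay once $\Lambda$ is large. The right side of Eqn. 6 tends to $12$, so Algorithm 1 succeeds on these streams with a buffer of twelve columns, however large $s$ is.

### 4.2 Rank-$k$ subspace leverage scores

Let $m>k$, and send $m-k$ copies of each of $e_1,\dots,e_{n-k+1}$. Follow them with one more copy of some $e_x$, and with long columns along the other $k-1$ axes. Exactly $m$ columns have nonzero rank-$k$ subspace leverage score, and they include all copies of $e_x$. Since $x$ is not known in advance, a deterministic buffer algorithm for those scores must hold $(n-k+1)(m-k)$ columns. With ridge scores, the buffer is independent of $n$.

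## 5 Proofs

### 5.1 Brief Review

The Loewner order is preserved by conjugation and reversed by inversion. If $M\preceq M'$, then $\sigma_j(M)\le\sigma_j(M')$ for all $j$, and so $G(M)\preceq G(M')$. If $0\preceq H\preceq M$ and $\operatorname{rank}H\le t$, then Weyl's inequality gives $\sigma_j(M-H)\ge\sigma_{j+t}(M)$. For $H\succ0$, the statements $aa^T\preceq H$ and $a^TH^{-1}a\le1$ are equivalent.

To see that $\bar t\ge k$, write $\sigma_j=\sigma_j(AA^T)$ and split the sum at $k$:
$$\bar t=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\ge\frac{k\sigma_k}{\sigma_k+\lambda}+\frac{k\lambda}{\sigma_k+\lambda}=k.$$

### 5.2 Proof of Lemma 1

Fix $\eta>0$ and put $\rho_j(w)=w_ja_j^T(G(M_w)+\eta I)^{-1}a_j$. Write $\sigma_t=\sigma_t(M_w)$ and $\mu=\mu(M_w)$. For every $w$,
$$\sum_{j\in U}\rho_j(w)=\sum_t\frac{\sigma_t}{\sigma_t+\mu+\eta}<\ell+\frac{\sum_{t>\ell}\sigma_t}{\mu+\eta}\le T. \tag{11}$$

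The set of $w\in[0,1]^U$ with all $\rho_j(w)\le1/L$ is compact and contains $0$. Choose a point of it that maximizes $\sum_jw_j$. Raising $w_j$ cannot raise any $\rho_{j'}$ with $j'\ne j$. By maximality, $w_j<1$ therefore implies $\rho_j(w)=1/L$.

If every weight were below $1$, the sum in Eqn. 11 would equal $N/L=T$. So some weight is $1$, and $w_ja_ja_j^T\preceq(G(M_w)+\eta I)/L$ for all $j$. Any limit point of these weights as $\eta\to0$ has maximum $1$ and satisfies Eqn. 3. ∎

### 5.3 Proof of Lemma 2

For $I-X$, take $P=X$. For the ridge kernel, let $P$ project onto the top $\min(n,\ell-1)$ eigenvectors of $AA^T$. We have
$$r\,\sigma_\ell(AA^T)\le\sum_{j>k}\sigma_j(AA^T)\le k\lambda'.$$
On the range of $I-P$, the eigenvalues of the kernel are therefore at least $r/(\ell\lambda')$. Its norm is at most $1/\lambda'$, so it is admissible.

For Eqn. 4, scale $Q$ to have norm $1$ and let $H=Q^{1/2}MQ^{1/2}$. Admissibility and Weyl's inequality give
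$$\sigma_j(H)=\sigma_j(M^{1/2}QM^{1/2})\ge\frac r\ell\,\sigma_j(M-M^{1/2}PM^{1/2})\ge\frac r\ell\,\sigma_{j+\ell-1}(M).$$
Summing over $j\ge2$ yields $\operatorname{tr}H-\sigma_1(H)\ge\mu(M)$. Hence
$$\|Q^{1/2}G(M)Q^{1/2}\|_2\le\sigma_1(H)+\mu(M)\le\operatorname{tr}H=\operatorname{tr}(QM).\qquad∎$$

### 5.4 Proof of Theorem 1

Let $U$ and $w$ be the buffer and weights when $i$ is evicted, and put $Z=\operatorname{tr}(QM_w)=\sum_{j\in U}w_jq_j$. Conjugate Eqn. 3 by $Q^{1/2}$, take norms and apply Eqn. 4. This gives $w_jq_j\le Z/L$ for all $j\in U$. Since $w_i=1$, we also have $0<u\le Z/L$. Thus
$$\frac{Lw_jq_j}Z\le\min\Big(1,\frac{q_j}u\Big)\qquad(j\in U).$$
The left sides sum to $L$. Replacing the $N$ values $q_j$, $j\in U$, by the $N$ largest entries of $q$ can only increase the sum of the right sides. ∎

### 5.5 Proof of Theorem 2

Let $J$ be any set of columns. If an evicted column has score at least $u>0$, then Theorem 1 with $Q=K$ gives
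$$\frac NT\le|J|+\frac1u\sum_{j\notin J}\tau_j.$$
For the first claim, take $J$ to be the top $m$ columns and $u=\tau_{(m)}$. For the certificate, take $J$ to be the output and $u$ its smallest score. In each case the hypothesis contradicts this inequality, so every column of score at least $u$ is in the buffer.

The sorted buffer and the sorted matrix then agree down to that score. Eqn. 6 also gives $|J|<N/T\le s$, so a full buffer is not exhausted. Step 4 uses the exact $\bar t$, and it stops where DRLS does. ∎

### 5.6 Proof of Theorem 3

Fix an admissible $Q$. Let $u$ be the largest $q_i$ of an evicted column, or $0$ if there is none. Theorem 1 gives $Lu\le mu+\operatorname{tail}_m(q)$. Since $m\le\delta L$, it follows that $mu\le\frac{\delta}{1-\delta}\operatorname{tail}_m(q)$. Let $J$ index the $m$ largest entries of $q$, and let $U$ be the final buffer. Then
$$\sum_{j\notin J\cap U}q_j\le\operatorname{tail}_m(q)+mu\le\frac{\operatorname{tail}_m(q)}{1-\delta}. \tag{12}$$

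For (b), take $Q=I-X$. The hypothesis implies $\operatorname{tail}_m(q)\le\epsilon'\|A-XA\|_F^2$, and Eqn. 12 gives the claim.

For (a), take $Q=K$. We have $m\ge k$ and $\operatorname{tail}_m(\tau)<(1-\delta)\epsilon$. By Eqn. 12, the best $m$ buffered columns omit score less than $\epsilon$, so Step 4 stops by then.

Let $E$ consist of the omitted columns. The PSD matrix $K^{1/2}EE^TK^{1/2}$ has trace below $\epsilon$, so $EE^T\preceq\epsilon K^{-1}$. This is Eqn. 7, by McCurdy's argument. With $Y=I-X$ we have $\|YA\|_F^2\ge k\lambda$, and hence
$$\|Ya_i\|^2\le\tau_i\|YK^{-1}Y\|_2\le\tau_i\big(\|YA\|_2^2+\lambda\big)\le(1+1/k)\,\tau_i\|YA\|_F^2.$$
Summing over the omitted columns gives Eqn. 8. Finally, let $X$ project onto the range of $C_k$. Then Eqn. 8 and $\|C-C_k\|_F\le\|A-A_k\|_F$ give Eqn. 9. ∎

### 5.7 Proof of Theorem 4

Suppose that a column of score at least $\tau_{(m)}$ is evicted, and put $z=N/m>1$. Eqns. 5 and 10 give
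$$\frac zT\le1+\frac1m\sum_{j=m+1}^N\Big(\frac mj\Big)^a<1+\int_1^zx^{-a}\,dx.$$

For $a>1$, the right side is below $a/(a-1)$. For $a<1$, it is below $z^{1-a}/(1-a)$, so $z^a<T/(1-a)$. Both conclusions contradict the choice of $N$.

For $a=1$, we get $z/(1+\ln z)<T$. The left side is increasing for $z\ge1$. At $z=2Ty$ with $y=\ln(eT)$, it equals $2Ty/(y+\ln 2y)$, which is at least $T$. This is again a contradiction. ∎

### 5.8 Proof of Theorem 5

#### 5.8.1 A suffix that selects one direction

Let $v_1,\dots,v_R$ be unit vectors in $\mathbb R^{k+1}$, and let $b\ge1$ and $c\ge0$ be integers. Every stream begins with the same *prefix*, consisting of $b$ copies of each $v_y$. For $x\in\{1,\dots,R\}$, *suffix $x$* consists of $c$ further copies of $v_x$ and the columns $\Lambda f_1,\dots,\Lambda f_k$. Here $f_1,\dots,f_k$ is an orthonormal basis of $v_x^\perp$.

We compute the scores as $\Lambda\to\infty$. The Gram matrix is $M_0+\Lambda^2(I-v_xv_x^T)$ for a fixed PSD matrix $M_0$. Put $\omega=v_x^TM_0v_x\ge1$. The top $k$ eigenvalues are at least $\Lambda^2$. The last is at most $\omega$, so its eigenvector tends to $\pm v_x$ and the eigenvalue tends to $\omega$. Therefore
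$$\lambda\to\frac\omega k,\qquad K\to\theta_xv_xv_x^T,\qquad \theta_x=\frac k{(k+1)\omega}<1.$$
The score of $\Lambda f_j$ lies between $\Lambda^2/(f_j^TK^{-1}f_j)$ and $1$. The limiting scores are thus
$$1\ \text{ for each }\Lambda f_j,\qquad \theta_x\langle v_x,v_y\rangle^2\ \text{ for each copy of }v_y. \tag{13}$$

Suppose that, for every $x$, strict inequalities among these limits ensure two things: the matrix satisfies the assumption of the task, and a correct output contains all $b$ prefix copies of $v_x$. We claim that the task then needs $Rb$ columns.

Fix $\Lambda$ large enough for these inequalities to hold, and pad the columns with zeros to length $n$. The buffer after the prefix does not depend on $x$. A deterministic algorithm must therefore hold all $Rb$ columns. A randomized algorithm holds each group of $b$ copies with probability at least $2/3$, so $s\ge2Rb/3$.

For the bound in bits, fill the last $n-k-1$ coordinates of the prefix columns with independent uniform signs times a small $\eta>0$. The scores are continuous wherever $\lambda>0$, so the strict inequalities survive for all signs and all $x$. Let $Z_x$ be the $H=b(n-k-1)\ge2$ signs attached to the copies of $v_x$.

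From the memory state after the prefix, running suffix $x$ recovers $Z_x$ with probability at least $2/3$. By Fano's inequality, conditional on the algorithm's random bits, the state has mutual information at least $2H/3-1\ge H/6$ with $Z_x$. The $Z_x$ are independent, so the state has at least $RH/6\ge nRb/12$ bits. This proves the claim.

#### 5.8.2 Parts (a) and (b)

For (a), choose $h-k-1$ distinct unit vectors near each of $e_1,\dots,e_{k+1}$, and take $b=1$ and $c=0$. By Eqn. 13, $v_x$ is alone in position $k+1\le m$. As the clusters shrink, the limiting scores divided by $\theta_x$ tend to $1$ within the cluster of $v_x$, and to $0$ in the other clusters. Since $m\le h-1$,
$$m+\operatorname{tail}_m(\tau)/\tau_{(m)}\to h-1<h.$$
For small enough clusters, Sec. 5.8.1 applies with $R=(k+1)(h-k-1)$.

For (b), take $v_y=e_y$ for $y\le k+1$, with $b=m-k$ and $c=0$. Exactly $m$ limiting scores are nonzero. Thus $\operatorname{tail}_m(\tau)\to0$, while omitting any copy of $e_x$ costs $\theta_x>0$ in the limit. Sec. 5.8.1 applies again.

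#### 5.8.3 Vectors with power-law inner products

**Lemma 3.** *For $0<a\le1$ there are constants $c'_a,C_a>0$ such that, for all large $k$, there are $R\ge c'_a\phi_a(k)$ unit vectors in $\mathbb R^k$ satisfying*
$$\langle v_x,v_y\rangle^2\le\tfrac12\quad(x\ne y),\qquad \#\{y\ne x:\langle v_x,v_y\rangle^2\ge u\}\le C_au^{-1/a}$$
*for every $x$ and every $u>0$.*

*Proof.* We use the vectors of DeVore (2007). Let $\nu$ be a power of two and let $D<\nu$. To each polynomial of degree at most $D$ over $\mathbb F_\nu$, assign the indicator of its graph divided by $\sqrt\nu$. Distinct polynomials agree at no more than $D$ points. We obtain $\nu^{D+1}$ unit vectors in $\mathbb R^{\nu^2}$ with pairwise inner products in $[0,D/\nu]$.

For $a<1$, take the largest $\nu$ with $\nu^2\le k$, let $D=\lceil2/a\rceil$, and keep $R=\lfloor\nu^{2/a}\rfloor$ of these vectors. Then $R=\Omega(k^{1/a})$, and $D^2/\nu^2\le1/2$ for large $k$. The count in the lemma is zero if $u>D^2/\nu^2$. Otherwise it is at most $\nu^{2/a}\le D^{2/a}u^{-1/a}$.

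For $a=1$ we combine logarithmically many scales. Let $g\ge2$ be the largest integer with $g16^g\le k$, and put $R=g^216^g$. Maximality gives $k<32g16^g$, so $R=\Omega(k\log k)$.

For each level $t=g+1,\dots,2g$, cut $\{1,\dots,R\}$ into consecutive blocks of size $g^24^t$. These partitions are nested, and the last has one block. Give each level-$t$ block its own orthogonal copy of $\mathbb R^{4^t}$. Assign to its members distinct DeVore vectors $z_{t,x}$ with $\nu=2^t$ and $D=2$. There are enough of them, because $g^2\le2^t$. Each level uses $16^g$ dimensions, so
$$v_x=g^{-1/2}\bigoplus_{t=g+1}^{2g}z_{t,x}$$
is a unit vector in dimension $g16^g\le k$.

If $x\ne y$ first share a block at level $t_0$, then
$$\langle v_x,v_y\rangle^2\le\Big(\frac1g\sum_{t\ge t_0}\frac2{2^t}\Big)^2\le\frac{16}{g^24^{t_0}}\le\frac1{16}.$$
The denominator $g^24^{t_0}$ is the size of that block. So every $y$ with $\langle v_x,v_y\rangle^2\ge u$ shares with $x$ a block of size at most $16/u$. The blocks containing $x$ are nested, so there are at most $16/u$ such $y$. ∎

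#### 5.8.4 Part (c)

In the limit, the instance from part (b) satisfies Eqn. 10 strictly for every $a$. It gives the bound $(k+1)(m-k)\ge mk/2$. This settles $a>1$. After decreasing $c_a$, it also settles any bounded range of $k$.

For $a\le1$ and large $k$, use the vectors of Lemma 3 with
$$\beta=\min\Big(\frac12,\frac{1-2^{-1/a}}{2C_a}\Big),\qquad b=\lfloor\beta m\rfloor\ge\frac{\beta m}2,\qquad c=m-k-b\ge0.$$
By Eqn. 13, the limiting top $m$ consists of the $k$ long columns and all copies of $v_x$. The $m$th score is $\theta_x$, and every later score is at most $\theta_x/2$.

Suppose that the limiting score in a position $j>m$ is $u\theta_x$ with $0<u\le1/2$. Lemma 3 gives
$$j\le m+bC_au^{-1/a}\le mu^{-1/a}\big(2^{-1/a}+\beta C_a\big)<mu^{-1/a}.$$
Thus $u<(m/j)^a$, and the same is true when $u=0$. Eqn. 10 therefore holds strictly. By Sec. 5.8.1, the task needs $Rb=\Omega(m\phi_a(k))$ columns. ∎

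### 5.9 Proof of Theorem 6

We combine volume-increasing exchanges, as used for volumetric spanners by Bhaskara et al. (2023), with peeling (Agarwal et al., 2008). Put $p=\lceil T\rceil$ and $M_S=\sum_{j\in S}a_ja_j^T$.

#### 5.9.1 Finding one layer

Given a set $W$ of at least $3p$ columns, we find $S\subset W$ of size $3p-1$ such that
$$a_ia_i^T\preceq G(M_S)\qquad\text{for all }i\in W\setminus S. \tag{14}$$

Let $p'=\min(p,\operatorname{rank}M_W)$. If $p'=0$, any $S$ will do. Otherwise, write $\mathsf e_t$ for the $t$th elementary symmetric polynomial and define
$$V(S)=\mathsf e_{p'}\big(\sigma(M_S)\big)=\sum_{J\subseteq S,\ |J|=p'}\det(A_J^TA_J).$$
Up to sign, this is a coefficient of the characteristic polynomial of $M_S$, so it can be computed in polynomial time.

Start from a set $S$ containing the first $p'$ columns chosen by column-pivoted QR on $W$. While some $i\in W\setminus S$ has $V(S\cup\{i\})>2V(S)$, add $i$ and then delete the column whose removal leaves $V$ largest. An average deletion retains the fraction $1-p'/(3p)\ge2/3$ of $V$. Each exchange therefore multiplies $V$ by more than $4/3$.

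Let $\pi_1\ge\dots\ge\pi_{p'}>0$ be the QR pivots, so that initially $V\ge\prod_t\pi_t^2$. In the QR basis, every column of $W$ has the form $\operatorname{diag}(\pi_1,\dots,\pi_{p'},\pi_{p'},\dots,\pi_{p'})\,z$ with $\|z\|^2\le p'$. By Hadamard's inequality, each term of $V$ is at most $p^p\prod_t\pi_t^2$. There are at most $2^{3p}$ terms, so there are $O(p\log p)$ exchanges.

At termination, $V(S\cup\{i\})\le2V(S)$ for all $i\in W\setminus S$. If $p'<p$, then $S$ spans all columns of $W$, and $V(S\cup\{i\})/V(S)=1+a_i^TM_S^+a_i$. Hence $a_ia_i^T\preceq M_S$, which implies Eqn. 14.

If $p'=p$, let $(\sigma_j,u_j)$ be the eigenpairs of $M_S$, and let $\sigma_{-j}$ be the list of eigenvalues without $\sigma_j$. Every set of $p$ indices contains at least $p-\ell\ge\ell/r$ indices greater than $\ell$. Counting monomials gives a form of an inequality of Guruswami and Sinop (2012):
$$\mathsf e_p(\sigma_{-j})\le\mu(M_S)\,\mathsf e_{p-1}(\sigma_{-j}).$$
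It follows that $\mathsf e_p(\sigma)\le(\sigma_j+\mu(M_S))\,\mathsf e_{p-1}(\sigma_{-j})$. Also $\mu(M_S)>0$, because $\operatorname{rank}M_S\ge p>\ell$. The rank-one update of the characteristic polynomial now gives
$$1\ge\frac{V(S\cup\{i\})}{V(S)}-1=\sum_j\langle a_i,u_j\rangle^2\,\frac{\mathsf e_{p-1}(\sigma_{-j})}{\mathsf e_p(\sigma)}\ge a_i^TG(M_S)^{-1}a_i,$$
which is Eqn. 14.

#### 5.9.2 Peeling

Start with $W=U$, and remove such layers $S$ until fewer than $3p$ columns remain. At least one column $i$ remains. Evict it.

Let $Q$ be admissible and let $0<u\le q_i$. For every layer $S$, Eqns. 14 and 4 give $u\le\sum_{j\in S}q_j$, and so $\sum_{j\in S}\min(1,q_j/u)\ge1$. Column $i$ contributes a further $1$. The layers and the remainder partition $U$ into sets of fewer than $3p$ columns, so
$$\sum_{j\in U}\min\Big(1,\frac{q_j}u\Big)\ge\frac N{3p}.$$
This proves Theorem 1 with $3p$ in place of $T$. The proofs of Theorems 2–4 use the eviction rule only through Theorem 1. ∎
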